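# Finite-Window Generative Modeling of Stochastic LTI Systems: Sharp Bounds from the Order Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Behavioral models predict a stochastic Linear Time-Invariant (LTI) system from its last $T_{ini}$ input-output samples. For Gaussian noise the resulting loss decays exponentially in $T_{ini}$, but at a system-dependent rate that can be arbitrarily slow. This paper determines the worst-case loss from the order $n$ alone. We consider observable, possibly unstable plants under arbitrary causal feedback, with nonsingular measurement noise and a stable Kalman filter in steady state. For $T_{ini}\ge n$, the window inflates the one-step Kalman error covariance by at most $\binom{T_{ini}+n}{n}/\binom{T_{ini}}{n}$, and this factor is best possible. For single-output Gaussian plants we obtain the exact worst-case Kullback-Leibler (KL) loss over any horizon. For the same plants we obtain the exact worst-case risk of the behavioral generative model of Li and Mo, when its library and its query are independent, identically distributed Gaussian trajectories. For non-Gaussian noise with standardized Fisher information at most $J$ and $T_{ini}\ge 2n$, a plant-dependent finite-window model matches the nonlinear Bayes posterior to within $O((n^2+n\log J)/T_{ini})$ per step in expected KL divergence. The main tool is a sharp finite-degree form of Szegő's theorem.

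## I. Introduction

Behavioral methods describe an LTI system through recorded trajectories instead of identified parameters. Without noise, Willems' lemma [1] makes this description exact, and controllers such as DeePC [2] build on it. The state is replaced by a window of $T_{ini}$ past samples. Any $T_{ini}\ge n$ suffices, so the user needs only a bound on the order.

Recent work extends this viewpoint to stochastic systems [3], [4]. Li and Mo [4] construct a Conditional Generative Model (CGM) that samples future outputs as random combinations of library trajectories. They show that its limit approaches the Kalman Filter (KF) prediction exponentially in $T_{ini}$. For non-Gaussian noise, their comparison is with the best linear predictor.

Such guarantees rest on exponential forgetting of the KF [5], [6]. The forgetting rate depends on the unknown plant and can be arbitrarily poor [7]. The guarantees therefore do not say how long the window must be when only the order is known. This paper supplies that stochastic counterpart of the rule $T_{ini}\ge n$.

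Two lines of research come close. The first bounds the value of the remote past by information theory. Sharan et al. [8] treat finite hidden Markov models. Park and Tu [9] treat nonlinear continuous-state models under nondegeneracy conditions on the process noise. Their general bounds are averaged over time and involve the ratio of the state covariance to the noise covariance.

The second concerns deterministic solutions of linear recurrences. Ostrovskii [10], continuing work of Juditsky and Nemirovski, identifies $n/\sqrt L$ as the optimal order for the norm of a causal reproducing filter of length $L$. Kós [11] and Erdélyi [12] prove related endpoint inequalities for exponential sums, and Dégot [13] gives an effective version of Szegő's theorem for polynomials. The order $n^2/L$ below is thus anticipated in that literature. To our knowledge, the exact extremal value and its consequences for stochastic systems are new.

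Under the steady-state assumptions of Section II, we make three contributions.

- We solve the underlying extremal problem for every order and window length. This gives the exact worst-case one-step covariance loss for any number of outputs. For Gaussian noise it gives the worst-case KL loss, exactly for one output and within a universal factor for several outputs when $T_{ini}\ge2n$.
- For single-output Gaussian plants, we compute the exact worst-case risk of the CGM of [4] with $N$ independent Gaussian trajectories and a query from the same law. The window that minimizes this risk grows like $\sqrt N$.
- For non-Gaussian noise with finite Fisher information, we bound the loss relative to the *true Bayes posterior*. The bound holds at a fixed time, allows singular process noise, and involves no stability margin or signal-to-noise ratio.

*Paper Structure.* Section II formulates the problem, and Section III introduces a finite-window CGM. Sections IV and V state the main results. Section VI discusses predictive control, and Section VII concludes. The longer proofs are in the appendices.

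*Notations.* We write $L=T_{ini}$ and $y_{a:b}=\mathrm{col}(y_a,\dots,y_b)$. The symbols $\preceq$, $\dagger$ and $\rho(\cdot)$ denote the semidefinite order, the pseudoinverse and the spectral radius. For a polynomial, $\|\cdot\|$ is the Euclidean norm of its coefficients. Differential entropy is $h$, mutual information is $\mathcal I$, and logarithms are natural. For $l,L\ge n$, define

$$
\Lambda_n(l)=\frac{\binom{l+n}{n}}{\binom ln}=\prod_{j=1}^n\frac{l+j}{l+1-j},\qquad
\mathcal G_n(L,T)=\frac12\sum_{l=L}^{L+T-1}\log\Lambda_n(l).
$$

Applying $2\frac{a-b}{a+b}\le\log\frac ab\le\frac{a-b}{b}$ to each factor gives

$$
\frac{n^2}{l+1/2}\le\log\Lambda_n(l)\le\frac{n^2}{l+1-n}.\tag{1}
$$

## II. Problem Formulation

The plant has order $n$, input $u_t\in\mathbb R^m$ and output $y_t\in\mathbb R^p$:

$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t.\tag{2}
$$

**Assumption 1 (Plant).** The sequences $\{w_t\}_{t\in\mathbb Z}$ and $\{v_t\}_{t\in\mathbb Z}$ are mutually independent and i.i.d., with zero mean and covariances $Q\succeq0$ and $R\succ0$. The pair $(A,C)$ is observable and $(A,Q^{1/2})$ is stabilizable.

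Let $P$ be the stabilizing solution of the filtering Riccati equation, and set

$$
S=CPC^\top+R,\qquad K=APC^\top S^{-1},\qquad F=A-KC.
$$

Then $\rho(F)<1$ [5]. No margin is assumed, and $A$ may be unstable. The steady-state estimation error and the innovation are

$$
\tilde x_t=\sum_{j\ge0}F^j(w_{t-1-j}-Kv_{t-1-j}),\qquad e_t=C\tilde x_t+v_t.
$$

For any noise law, $\varepsilon_t=S^{-1/2}e_t$ is stationary and white with covariance $I$. Moreover, $\tilde x_t$ has covariance $P$ and is uncorrelated with $\varepsilon_s$ for $s<t$.

**Assumption 2 (Steady-State Operation).** Let $\mathcal F_t=\sigma(\omega,e_s:s\le t)$, where $\omega$ is independent of the noises. The state satisfies $x_1=\hat x_1+\tilde x_1$, with $\hat x_1$ measurable with respect to $\mathcal F_0$. For $1\le t\le L$, the input $u_t$ is $\mathcal F_t$-measurable. The future input $u_f=u_{L+1:L+T}$ is $\mathcal F_L$-measurable.

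We call such a choice of $\hat x_1$ and the inputs an *operating condition*. The feedback may be nonlinear, and $\hat x_1$ may be arbitrarily large. The estimate $\hat x_t=x_t-\tilde x_t$ obeys

$$
\hat x_{t+1}=F\hat x_t+Bu_t+Ky_t,\qquad y_t=C\hat x_t+e_t.\tag{3}
$$

**Remark 1.** Assumption 2 describes a KF that has run since the remote past. It covers every stationary, internally stable linear loop with independent dither $\omega$ that runs until time $L$. In that case, conditioning on $\mathcal F_L$ yields the posterior given the whole input-output history and $u_f$, which is the benchmark of [4].

Write $y_f=y_{L+1:L+T}$ and $z_L=\mathrm{col}(u_{1:L},y_{1:L},u_f)$. The *true system model* $p_{\rm sys}(\cdot\mid\mathcal F_L)$ is the conditional law of $y_f$ given $\mathcal F_L$.

**Definition 1.** A *window-$L$ CGM* is a probability kernel $q(\cdot\mid z_L)$ for $y_f$. Its *gap* is

$$
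\Delta(q)=\mathbb E\,\mathrm{KL}\big(p_{\rm sys}(\cdot\mid\mathcal F_L)\,\|\,q(\cdot\mid z_L)\big).
$$

The smallest gap is $\Delta^\star=\mathcal I(y_f;\mathcal F_L\mid z_L)$, attained by the conditional law of $y_f$ given $z_L$. No independent trajectory library, however large, can remove it. We seek its worst-case value over plants and operating conditions.

## III. A Finite-Window Generative Model

Subtract from each output the part of the KF prediction that the window determines:

$$
\eta_t=S^{-1/2}\Big(y_t-C\sum_{s=1}^{t-1}F^{t-1-s}(Bu_s+Ky_s)\Big).
$$

Given the inputs, $y_{1:l}\mapsto\eta_{1:l}$ is a causal affine bijection, so it suffices to predict $\eta$. Let $\bar C=S^{-1/2}C$ and $\mathcal O_l=\mathrm{col}(\bar C,\bar CF,\dots,\bar CF^{l-1})$. By (3),

$$
\eta_{1:l}=\mathcal O_l\hat x_1+\varepsilon_{1:l}.\tag{4}
$$

Output injection preserves observability, so $W_l=\mathcal O_l^\top\mathcal O_l\succ0$ for $l\ge n$. Define $\Gamma_l$ as follows, and apply the matrix determinant lemma:

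$$
\Gamma_l=I+\bar CF^lW_l^{-1}(\bar CF^l)^\top,\qquad \det\Gamma_l=\frac{\det W_{l+1}}{\det W_l}.\tag{5}
$$

We eliminate $\hat x_1$ by treating it as completely unknown. This gives the predictor

$$
\hat\eta_{L+1}=\bar CF^L\mathcal O_L^\dagger\eta_{1:L}.\tag{6}
$$

Let $\hat y^\circ_{L+1}$ be the corresponding prediction of $y_{L+1}$. When $\varepsilon_{1:l}$ has a density $f_l$, the same idea gives the CGM

$$
q^\circ(\eta_{L+1:L+T}\mid z_L)=\frac{\bar f_{L+T}(\eta_{1:L+T})}{\bar f_L(\eta_{1:L})},\qquad
\bar f_l(\eta)=\int_{\mathbb R^n}f_l(\eta-\mathcal O_lx)\,dx.\tag{7}
$$

**Remark 2.** Formula (6) is a limited-memory filter [14], and (7) is the flat-prior predictive density of a location model [15]. Both depend on the plant but not on the operating condition. Here they serve to bound $\Delta^\star$.

## IV. Performance Analysis

### A. An Extremal Inequality

Szegő's theorem implies that a polynomial with constant term one and no zeros in the open unit disc has multiples, also with constant term one, whose norms tend to one. The following result gives the exact worst-case speed.

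**Theorem 1.** *Let $c(z)=\prod_{j=1}^n(1-\lambda_jz)$ with $|\lambda_j|\le1$, and let $L\ge n$. Then*

$$
\min\big\{\|cg\|^2:\ g(0)=1,\ \deg g\le L-n\big\}\le\Lambda_n(L).
$$

*Equality holds for $c(z)=(1-z)^n$. If $c$ is real, the minimizer is real.*

The proof is in Appendix A. It first splits the zeros into small fractional charges on the unit circle. At a worst configuration, the next reflection coefficient equals $n/(L+1)$ times an average of unimodular numbers. The bound then follows by working backward from $L=\infty$.

The theorem also determines the best constant in an endpoint inequality for exponential sums. Earlier bounds have larger constants [11], such as $\pi n/2$ for imaginary exponents [12].

**Corollary 2.** *If $f(t)=\sum_{j=1}^n\alpha_j\mathrm e^{\mu_jt}$ with $\operatorname{Re}\mu_j\le0$, then $|f(1)|\le n\|f\|_{L^2[0,1]}$. The constant $n$ is best possible.*

*Proof.* Take $\lambda_j=\mathrm e^{\mu_j/L}$ and write $cg=\sum_ka_kz^k$ for the minimizer. Then $\sum_ka_kf(1-k/L)=0$. By Cauchy–Schwarz,

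$$
|f(1)|^2\le(\Lambda_n(L)-1)\sum_{k=1}^L|f(1-k/L)|^2.
$$

Let $L\to\infty$ and use (1). Polynomials of degree below $n$ are uniform limits of such sums. Their Legendre expansion gives the squared constant $\sum_{j<n}(2j+1)=n^2$. ∎

### B. Worst-Case Gap with the KF

Set $\bar p=\min\{p,13\}$.

**Lemma 3.** *Under Assumption 1, for all $l\ge n$,*

$$
\Gamma_{l+1}\preceq\Gamma_l\preceq\Lambda_n(l)I,\qquad \log\det\Gamma_l\le\frac{\bar p\,n^2}{l+1-n}.
$$

**Theorem 4 (Loss from a finite window).** *Let $L\ge n$ and $T\ge1$.*

1. *Under Assumptions 1–2, for any noise law,*
$$
\mathbb E\,(y_{L+1}-\hat y^\circ_{L+1})(y_{L+1}-\hat y^\circ_{L+1})^\top\preceq\Lambda_n(L)\,S.
$$
2. *If the noise is also Gaussian, then $\Delta^\star\le\Delta(q^\circ)\le p\,\mathcal G_n(L,T)$. For $L\ge2n$, the factor $p$ can be replaced by $\min\{p,26\}$.*
3. *For all $n,m,p\ge1$, there is a sequence of stable, minimal Gaussian plants of order $n$, in stationary open-loop operation with white Gaussian inputs, along which $\Delta^\star\to\mathcal G_n(L,T)$. Along this sequence $S=I$, and the smallest mean-square error of any function of $z_L$ for predicting the first entry of $y_{L+1}$ tends to $\Lambda_n(L)$.*

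*In particular, the factor in part 1 is optimal. For single-output Gaussian plants,*

$$
\sup\Delta^\star=\mathcal G_n(L,T).
$$

Both results are proved in Appendix B, which also shows that no finite factor exists for $L<n$.

By (1), the shortest window that guarantees a covariance inflation of at most $1+\epsilon$ lies between $n^2/\log(1+\epsilon)-1/2$ and $n^2/\log(1+\epsilon)+n$. Noise therefore changes the required window from linear to quadratic in the order.

### C. Finite Trajectory Libraries

Let the columns of $Z$ and $Y_f$ be $N$ recorded copies of $z_L$ and $y_f$. We use the CGM of [4] without controller-state rows, the form that [4] prescribes for open-loop data:

$$
\bar y_f=Y_f\big(Z^\dagger z_L+(I-Z^\dagger Z)\beta\big),\qquad\beta\sim\mathcal N(0,I/N).\tag{8}
$$

Let $\hat q_N$ be its kernel. Put $d=L(m+p)+Tm$ and $r=Tp$. With $\psi$ the digamma function, define

$$
\mathcal E=\frac r2\left[\frac{N(N-1)}{(N-d-r-1)(N-d-1)}-1\right]+\frac12\sum_{i=1}^r\left[\psi\Big(\frac{N-d-i+1}{2}\Big)-\log\frac N2\right].
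$$

**Theorem 5 (Exact risk of the behavioral CGM).** *Let Assumptions 1–2 hold with Gaussian noise, $L\ge n$ and $N>d+r+1$. Suppose the library columns and the query are independent copies of one operating condition, in which $(\hat x_1,z_L,y_f)$ is zero-mean Gaussian and $\mathrm{Cov}(z_L)\succ0$. Averaging over the library,*

$$
\mathbb E\,\Delta(\hat q_N)=\Delta^\star+\mathcal E\le p\,\mathcal G_n(L,T)+\mathcal E.
$$

*For $p=1$, the supremum over all such plants and operating conditions equals*

$$
\mathcal R(L,N)=\mathcal G_n(L,T)+\mathcal E.
$$

*If the independent query comes from another operating condition, whose second-moment matrix of $(\hat x_1,z_L)$ is at most $\kappa\ge1$ times that of the library, the risk is at most $\kappa(\Delta^\star+\mathcal E)$, where $\Delta^\star$ refers to the library.*

**Corollary 6.** *For $p=1$ and every $L$ allowed in Theorem 5, $\mathcal R(L,N)\ge nT\sqrt{m/N}$. For fixed $n,m,T$ and $N\to\infty$,*

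$$
\min_L\mathcal R(L,N)\sim nT\sqrt{\frac{m+1}{N}},
$$

*and every minimizing window satisfies $L\sim n\sqrt{N/(m+1)}$.*

The proofs are in Appendix C. A logarithmic window, which exponential forgetting suggests for a fixed plant, leaves a worst-case risk of order $1/\log N$. Corollary 6 concerns the generator (8). It is not a lower bound for all learning methods.

## V. Extension to the Non-Gaussian Bayes Posterior

For non-Gaussian noise the innovations are uncorrelated but generally dependent. The true posterior is then nonlinear in the past, and Theorem 4(1) does not control it. We impose the following regularity condition.

**Assumption 3.** The noises are $w_t=G\xi_t^w$ and $v_t=R^{1/2}\xi_t^v$. The vectors $\xi_t=\mathrm{col}(\xi_t^w,\xi_t^v)$ are i.i.d. with zero mean and identity covariance. They have a weakly differentiable density whose Fisher information matrix for translations is at most $JI$.

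The matrix $G$ is arbitrary, so $Q$ may be singular. Gaussian noise has $J=1$, and independent Laplace components have $J=2$. No moment beyond the second is needed.

**Theorem 7 (Gap with the Bayes posterior).** *Under Assumptions 1–3, for all $L\ge n$ and $T\ge1$,*

$$
\Delta^\star\le\Delta(q^\circ)\le\min\left\{p\,\mathcal G_n(L,T)+n\log J,\ \ \frac{T\big(n\sqrt{\bar p}+\sqrt{2n\log J}\big)^2}{2(L+1-n)}\right\}.
$$

The proof is in Appendix D. By the first bound, non-Gaussianity adds at most $n\log J$ to the Gaussian bound over the entire future.

Consider the second bound for $p=1$, with $(\log J)/n\to0$ and $(n+T)/L\to0$. It equals $(1+o(1))\,n^2T/(2L)$. Gaussian noise satisfies Assumption 3 for every $J\ge1$, so Theorem 4(3) shows that this leading constant is optimal. We do not claim that the dependence on $J$ is optimal.

## VI. Implications for Predictive Control

The bounds for $q^\circ$ hold in every operating condition. They therefore remain valid when $u_f$ is chosen by optimizing over the model.

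**Corollary 8.** *Under Assumptions 1–3 with $L\ge n$, let $\mathcal Y$ be a Borel set. Suppose a controller selects and applies $u_f$ such that $q^\circ(y_f\notin\mathcal Y\mid z_L)\le\epsilon$ almost surely. Then*

$$
\mathbb P(y_f\notin\mathcal Y)\le\big(\sqrt\epsilon+\sqrt{\Delta(q^\circ)}\big)^2.
$$

*Proof.* If two laws give an event probabilities $a$ and $b$, their KL divergence is at least $(\sqrt a-\sqrt b)^2$. Apply this conditionally on $\mathcal F_L$ and use Minkowski's inequality. ∎

For scale, the experiments of [4] use $n=4$ and $T_{ini}=8$. The worst-case covariance inflation at these values is $\Lambda_4(8)=495/70\approx7.07$. The shortest window that guarantees at most $10\%$ inflation for all fourth-order plants is $168$. An individual plant can need much less.

## VII. Conclusion

In steady state, the order alone bounds the covariance loss of a finite window, and $\Lambda_n(T_{ini})$ is the exact worst case. For single-output Gaussian plants this yields the exact worst-case KL gap, and the exact worst-case risk of the behavioral CGM with independent Gaussian trajectories. A bound of order $1/T_{ini}$ also holds for the nonlinear Bayes posterior when the noise has finite Fisher information.

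Three matters are not settled here. The multi-output KL constant is determined only up to a universal factor, for $T_{ini}\ge2n$. Theorem 5 does not cover overlapping windows of a single trajectory. Theorem 7 establishes an accurate finite-window model but gives no procedure for learning it.

## Appendix A: Proof of Theorem 1

Integrals are over $z=\mathrm e^{i\vartheta}$ with respect to $d\vartheta/2\pi$. For a nonzero integrable weight $\nu\ge0$, let $\langle f,g\rangle=\int f\bar g\,\nu$ and

$$
\sigma_k(\nu)=\min\{\langle g,g\rangle:\ g(0)=1,\ \deg g\le k\}.
$$

By Parseval's identity, we must show that $\sigma_k(|c|^2)\le\Lambda_n(k+n)$ for $k\ge0$.

Let $g$ be the unique minimizer. Put $g^*(z)=z^k\overline{g(1/\bar z)}$ and $\mathcal V=\mathrm{span}\{z,\dots,z^k\}$. We use four classical facts [16, Chs. 1–2].

- **(F1)** Both $g$ and $zg^*$ are orthogonal to $\mathcal V$, and $|g^*|=|g|>0$ on the circle.
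- **(F2)** With $\chi=\langle zg^*,g\rangle$, we have $\sigma_{k+1}=\sigma_k-|\chi|^2/\sigma_k$.
- **(F3)** The value $\sigma_k$ is a ratio of positive Toeplitz determinants. It is therefore a smooth function of finitely many Fourier coefficients of $\nu$.
- **(F4)** Szegő's theorem: $\sigma_k(\nu)\downarrow\exp\int\log\nu$ as $k\to\infty$.

*Step 1: Fractional zeros on the circle.* Fix an integer $M\ge1$ and put $s=n/M$. Consider the weights

$$
\nu_\theta(z)=\prod_{j=1}^M|z-\zeta_j|^{2s},\qquad\zeta_j=\mathrm e^{i\theta_j}.
$$

By (F3) and compactness, $\sigma_k(\nu_\theta)$ attains a maximum $\bar\sigma_k$ over $\theta$. Fix a maximizing $\theta$, and let $g$ and $\chi$ refer to this weight.

The factor $|z-\zeta_j|^{2s}$ is absolutely continuous in $\vartheta$. Its translates are therefore differentiable in $L^1$, and the other factors are bounded. Thus $\sigma_k(\nu_\theta)$ is differentiable in each $\theta_j$, even when some points coincide.

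With $g$ held fixed, $\int|g|^2\nu_\theta$ majorizes $\sigma_k(\nu_\theta)$ and touches it at the maximizer. The two functions have the same derivative there, and it is zero. Since $\cot\frac{\vartheta-\theta_j}{2}=i\frac{z+\zeta_j}{z-\zeta_j}$, this means

$$
\int|g|^2\,\frac{z+\zeta_j}{z-\zeta_j}\,\nu_\theta=0,\qquad\text{equivalently}\qquad
\Big\langle\frac{zg}{z-\zeta_j},g\Big\rangle=\frac{\bar\sigma_k}{2}.
$$

These integrals converge absolutely because $s>0$.

Put $b_j=g^*(\zeta_j)/g(\zeta_j)$, so that $|b_j|=1$ by (F1). The polynomial $z(g^*-b_jg)/(z-\zeta_j)$ lies in $\mathcal V$ and is orthogonal to $g$. Hence

$$
\Big\langle\frac{zg^*}{z-\zeta_j},g\Big\rangle=\frac{b_j\bar\sigma_k}{2}.\tag{9}
$$

*Step 2: The reflection coefficient at a maximizer.* We integrate by parts, as in the standard derivation of ladder relations [17]. Let $D=-i\,d/d\vartheta$, which acts as $z\,d/dz$ on polynomials. Then

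$$
D\nu_\theta=s\,\nu_\theta\sum_j\frac{z+\zeta_j}{z-\zeta_j}=\nu_\theta\Big(n+2s\sum_j\frac{\zeta_j}{z-\zeta_j}\Big).
$$

The identity $\int D(zg^*\bar g\,\nu_\theta)=0$ reads

$$
\langle D(zg^*),g\rangle-\langle zg^*,Dg\rangle+n\chi+2s\sum_j\zeta_j\Big\langle\frac{zg^*}{z-\zeta_j},g\Big\rangle=0.
$$

Both $D(zg^*)-(k+1)zg^*$ and $Dg$ lie in $\mathcal V$. By (F1), the first term is $(k+1)\chi$ and the second vanishes. Substituting (9) gives

$$
(k+1+n)\,\chi=-s\,\bar\sigma_k\sum_{j=1}^M\zeta_jb_j,\qquad\text{so}\qquad
\frac{|\chi|}{\bar\sigma_k}\le\frac{n}{k+1+n}.\tag{10}
$$

*Step 3: Comparison from infinity.* By (F2) and (10),

$$
\bar\sigma_{k+1}\ge\bar\sigma_k\Big(1-\frac{n^2}{(k+1+n)^2}\Big)=\bar\sigma_k\,\frac{\Lambda_n(k+n+1)}{\Lambda_n(k+n)}.
$$

Thus $\bar\sigma_k/\Lambda_n(k+n)$ is nondecreasing in $k$.

Since $\int\log\nu_\theta=0$, (F4) gives $\sigma_k(\nu_\theta)\downarrow1$. By Dini's theorem the convergence is uniform in $\theta$, so $\bar\sigma_k\to1$. Also $\Lambda_n(k+n)\to1$. The ratio therefore increases to one, and

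$$
\sigma_k(\nu_\theta)\le\Lambda_n(k+n)\qquad\text{for all }k,M,\theta.\tag{11}
$$

For $M=1$, every $\theta$ is a maximizer by rotation invariance, and (10) is an equality. The ratio is then constant and equal to one. This recovers the classical value for $c=(1-z)^n$.

*Step 4: General zeros.* For each $j\le n$, draw an i.i.d. sequence $\zeta_{j1},\zeta_{j2},\dots$ from the harmonic measure of the circle seen from $\bar\lambda_j$. This measure is a point mass when $|\lambda_j|=1$. For almost every $z$ on the circle, the Poisson formula gives

$$
\mathbb E\log|z-\zeta_{j1}|=\log|z-\bar\lambda_j|=\log|1-\lambda_jz|.
$$

By the strong law of large numbers and Fubini's theorem, almost surely

$$
\prod_{j=1}^n\prod_{i=1}^a|z-\zeta_{ji}|^{2/a}\longrightarrow|c(z)|^2\qquad(a\to\infty)
$$

for almost every $z$. These weights have the form $\nu_\theta$ with $M=na$ and are bounded by $4^n$, so they converge in $L^1$. By (F3), the bound (11) passes to the limit.

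Finally, if $c$ is real, conjugating the coefficients of $g$ preserves $\|cg\|$. By uniqueness, $g$ is real. ∎

## Appendix B: Proofs of Lemma 3 and Theorem 4

### A. Proof of Lemma 3

Among the solutions of $X\mathcal O_l=-\bar CF^l$, the matrix $-\bar CF^l\mathcal O_l^\dagger$ minimizes $XX^\top$ in the semidefinite order. Hence

$$
\Gamma_l=\min\Big\{\sum_{k=0}^l\Pi_k\Pi_k^\top:\ \Pi_0=I,\ \sum_{k=0}^l\Pi_k\bar CF^{l-k}=0\Big\}.\tag{12}
$$

Multiplying the constraint by $F$ shows that a feasible family for $l$, extended by $\Pi_{l+1}=0$, is feasible for $l+1$. Thus $\Gamma_{l+1}\preceq\Gamma_l$.

Apply Theorem 1 to $c(z)=\det(I-zF)$ with $L=l$, and write $cg=\sum_ka_kz^k$. The polynomial $\sum_ka_kx^{l-k}$ is divisible by $\det(xI-F)$. By Cayley–Hamilton, $\Pi_k=a_kI$ is feasible in (12), so $\Gamma_l\preceq\Lambda_n(l)I$. With (1), this gives the determinant bound with $p$ in place of $\bar p$.

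For the constant 13, fix an integer $b\ge1$. Reduce $x^j$ modulo the characteristic polynomial of $F^b$ by Newton interpolation at its eigenvalues. The divided difference of order $i$ has modulus at most $\binom ji$. The $i$th Newton basis polynomial has absolute coefficient sum at most $2^i$. Hence

$$
F^{jb}=\sum_{i<n}\alpha_{ji}F^{ib},\qquad\sum_{i<n}|\alpha_{ji}|\le2^{n-1+j}.
$$

For every $x$ and $0\le t<b$, it follows that

$$
\|\bar CF^{t+jb}x\|^2\le4^{n-1+j}\sum_{i<n}\|\bar CF^{t+ib}x\|^2.
$$

Summing over $j<2n$ and $t<b$ gives $W_{2nb}\preceq64^nW_{nb}$. By (5),

$$
\sum_{i=nb}^{2nb-1}\log\det\Gamma_i\le n^2\log64.
$$

The summands are nonnegative and nonincreasing. If $l<2n$, the choice $b=1$ gives $(l+1-n)\log\det\Gamma_l\le n^2\log64$. Otherwise take $b=\lfloor(l+1)/(2n)\rfloor$. Then $nb\log\det\Gamma_l\le n^2\log64$ and $l+1-n\le3nb$. Since $3\log64<13$, the claim follows. ∎

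### B. Upper Bounds in Theorem 4

By (4) and (6),

$$
\eta_{L+1}-\hat\eta_{L+1}=\varepsilon_{L+1}-\bar CF^L\mathcal O_L^\dagger\varepsilon_{1:L}.
$$

This has covariance $\Gamma_L$ in every operating condition. Lemma 3 proves part 1.

For part 2, let the columns of $U_l$ be an orthonormal basis of $(\operatorname{range}\mathcal O_l)^\perp$. Then $\bar f_l(\eta)$ equals $(\det W_l)^{-1/2}$ times the density of $U_l^\top\varepsilon_{1:l}$ at $U_l^\top\eta$. An empty vector is assigned density one and entropy zero. In particular $\bar f_l(\eta_{1:l})=\bar f_l(\varepsilon_{1:l})$, and

$$
H_l:=-\mathbb E\log\bar f_l(\eta_{1:l})=\tfrac12\log\det W_l+h(U_l^\top\varepsilon_{1:l}).\tag{13}
$$

Integrating out the last block of $\bar f_{l+1}$ gives $\bar f_l$, so (7) is a probability density.

Given $\mathcal F_L$, the vector $\eta_{L+1:L+T}$ is a known translate of $\varepsilon_{L+1:L+T}$. By stationarity its conditional entropy is $T\bar h$, where $\bar h=h(\varepsilon_1\mid\varepsilon_s,\,s\le0)$. Whenever these entropies are finite,

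$$
\Delta(q^\circ)=H_{L+T}-H_L-T\bar h.\tag{14}
$$

Let $h_0=\frac12\log(2\pi\mathrm e)$. For Gaussian noise, $\bar h=ph_0$ and $h(U_l^\top\varepsilon_{1:l})=(lp-n)h_0$. Therefore

$$
\Delta(q^\circ)=\frac12\sum_{l=L}^{L+T-1}\log\det\Gamma_l\le p\,\mathcal G_n(L,T).
$$

For $l\ge2n$, Lemma 3 and (1) also give $\log\det\Gamma_l\le26\log\Lambda_n(l)$.

### C. Sharpness

Let $A$ be the upper Jordan block with eigenvalue $\varrho\in(0,1)$. Let the first input enter the last state, and let the first output read the first state. All other entries of $B$ and $C$ are zero. Take $Q=0$ and $R=I$. This plant is minimal and satisfies Assumption 1, with $P=0$, $F=A$ and $S=I$.

Drive it in stationarity with i.i.d. $\mathcal N(0,\tau^2I)$ inputs. Then $\hat x_1\sim\mathcal N(0,\tau^2\Sigma)$, where $\Sigma\succ0$ is the controllability Gramian. The vectors $\hat x_1$, $u_{1:L+T}$ and $\varepsilon_{1:L+T}$ are independent. Gaussian conditioning in (4) gives

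$$
\Delta^\star=\frac12\log\frac{\det(\tau^{-2}\Sigma^{-1}+W_{L+T})}{\det(\tau^{-2}\Sigma^{-1}+W_L)},
$$

$$
\mathrm{Cov}(y_{L+1}\mid z_L)=I+CF^L(\tau^{-2}\Sigma^{-1}+W_L)^{-1}(CF^L)^\top.
$$

Let $\tau\to\infty$ and then $\varrho\to1$. The limits are $\frac12\sum_{l=L}^{L+T-1}\log\det\Gamma_l$ and $\Gamma_L$, evaluated at $\varrho=1$.

At $\varrho=1$, observability from the first output shows that $\sum_ka_kCF^{l-k}=0$ exactly when $(1-z)^n$ divides $\sum_ka_kz^k$. By (12) and the equality case of Theorem 1,

$$
\Gamma_l=\mathrm{diag}(\Lambda_n(l),1,\dots,1).
$$

A diagonal sequence in $(\tau,\varrho)$ proves part 3.

If $L<n$, the first row of $CF^L$ lies outside the row space of $\mathcal O_L$. The prediction variance then diverges as $\tau\to\infty$, so no finite factor exists. ∎

## Appendix C: Proofs of Theorem 5 and Corollary 6

The true model is $\mathcal N(\mu,V_0)$, where $\mu$ is linear in $(\hat x_1,z_L)$ and $V_0\succ0$ is deterministic. In the library's operating condition, $y_f\mid z_L\sim\mathcal N(\Theta z_L,V)$, with

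$$
V=V_0+\mathbb E(\mu-\Theta z_L)(\mu-\Theta z_L)^\top,\qquad\Delta^\star=\frac12\log\frac{\det V}{\det V_0}.
$$

The generator (8) has law $\mathcal N(\hat\Theta z_L,\hat V)$, where $\hat\Theta=Y_fZ^\dagger$ and $N\hat V=Y_f(I-Z^\dagger Z)Y_f^\top$. Thus

$$
2\,\mathrm{KL}=\Big[\operatorname{tr}(\hat V^{-1}V_0)-r+\log\frac{\det\hat V}{\det V_0}\Big]+(\mu-\hat\Theta z_L)^\top\hat V^{-1}(\mu-\hat\Theta z_L).\tag{15}
$$

By Gaussian regression theory [18], $\mathbb E[\hat\Theta\mid Z]=\Theta$. Also, $N\hat V$ is Wishart with scale $V$ and $N-d$ degrees of freedom, independent of $(Z,\hat\Theta)$. The standard Wishart moments give

$$
\mathbb E\hat V^{-1}=\frac{N\,V^{-1}}{N-d-r-1},\qquad
\mathbb E(\hat\Theta-\Theta)z_Lz_L^\top(\hat\Theta-\Theta)^\top=\frac{d\,V}{N-d-1},
$$

$$
\mathbb E\log\frac{\det\hat V}{\det V}=\sum_{i=1}^r\Big[\psi\Big(\frac{N-d-i+1}2\Big)-\log\frac N2\Big].
$$

Substitution in (15) gives $\mathbb E\Delta(\hat q_N)=\Delta^\star+\mathcal E$. Theorem 4 gives the upper bound. The plants of Appendix B-C satisfy the hypotheses of Theorem 5, which gives the supremum for $p=1$.

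For a fixed library, (15) is a nonnegative constant plus a positive semidefinite quadratic form in $(\hat x_1,z_L)$. This proves the statement about $\kappa$.

For the corollary, the same moments show that

$$
\mathcal E=\mathbb E\,\mathrm{KL}\big(\mathcal N(0,V)\,\|\,\mathcal N(0,\hat V)\big)+\frac{N\,rd}{2(N-d-r-1)(N-d-1)}\ge\frac{rd}{2N}.
$$

For $p=1$, combining this with (1) gives

$$
\mathcal R(L,N)\ge\frac{n^2T}{2(L+T)}+\frac{Td}{2N},\qquad d=(m+1)(L+T)-T.\tag{16}
$$

Since $d\ge m(L+T)$, the arithmetic-geometric mean inequality gives the first claim.

Write $L+T=\lambda n\sqrt{N/(m+1)}$. The right side of (16) equals

$$
\frac{\lambda+\lambda^{-1}}2\,nT\sqrt{\frac{m+1}N}-\frac{T^2}{2N}.
$$

If $\lambda\to1$, then (1) and $\psi(x)=\log x+O(1/x)$ show that (16) is an asymptotic equality. This identifies the minimum and forces $\lambda\to1$ for every sequence of minimizers. ∎

## Appendix D: Proof of Theorem 7

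### A. An Entropy Bound

The next lemma combines Stam's inequality [19] with the contraction of Fisher information under orthogonal projections [20].

**Lemma 9.** *Under Assumption 3, suppose $\mathrm{col}(X,Y)=\sum_tM_t\xi_t$ with $\sum_tM_tM_t^\top=I$. Let $X\in\mathbb R^a$, and let $Y$ be finite-dimensional or empty. Then*

$$
ah_0-\frac a2\log J\le h(X\mid Y)\le h(X)\le ah_0.
$$

*Proof.* The upper bounds follow from conditioning and the maximum-entropy property of the Gaussian law.

Let $s_t$ be the negative gradient of the log-density of $\xi_t$, evaluated at $\xi_t$. These vectors are independent and centered. Hence $\Xi=\sum_tM_ts_t$ converges in $L^2$ and has covariance at most $JI$. For smooth compactly supported $\varphi$, integration by parts in each $\xi_t$ gives

$$
\mathbb E[\varphi(X,Y)\,\Xi]=\sum_tM_tM_t^\top\,\mathbb E\nabla\varphi(X,Y)=\mathbb E\nabla\varphi(X,Y).
$$

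Thus $(X,Y)$ has a weakly differentiable density with logarithmic gradient $-\mathbb E[\Xi\mid X,Y]$. Its Fisher information matrix is at most $JI$.

Let $j(Y)$ be the trace of the Fisher information of the conditional law of $X$ given $Y$. Then $\mathbb Ej(Y)\le aJ$. Stam's inequality states that a law on $\mathbb R^a$ with Fisher trace $j$ has entropy at least $ah_0-\frac a2\log(j/a)$. Apply it conditionally on $Y$ and use Jensen's inequality. ∎

### B. The Total Effect of Non-Gaussianity

Lemma 9 shows that $h(\varepsilon_{1:l})$ and $h(U_l^\top\varepsilon_{1:l})$ are finite. We apply it twice more.

First, write $\tilde x_1=P_0X$, where $P_0$ has full column rank $a\le n$ and $X$ has identity covariance. The vector $X$ is uncorrelated with past innovations. Lemma 9 therefore gives $\mathcal I(X;\varepsilon_{-k:0})\le\frac n2\log J$ for every $k$. If $a=0$, this is trivial.

Future innovations are functions of $X$ and of noises independent of the past. By data processing, and letting $k\to\infty$,

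$$
0\le h(\varepsilon_{1:l})-l\bar h=\mathcal I(\varepsilon_{1:l};\varepsilon_s,\,s\le0)\le\frac n2\log J.\tag{17}
$$

In particular, $\bar h$ is finite and (14) applies.

Second, take $X=W_l^{-1/2}\mathcal O_l^\top\varepsilon_{1:l}$ and $Y=U_l^\top\varepsilon_{1:l}$. Together they form an orthogonal transform of $\varepsilon_{1:l}$, so

$$
nh_0-\frac n2\log J\le h(\varepsilon_{1:l})-h(U_l^\top\varepsilon_{1:l})\le nh_0.\tag{18}
$$

Combining (13), (17) and (18), for all $l\ge n$,

$$
H_l=\tfrac12\log\det W_l+l\bar h-nh_0+\delta_l,\qquad0\le\delta_l\le n\log J.\tag{19}
$$

Equations (14) and (19), with Lemma 3, give the first bound of the theorem.

### C. Monotonicity of the One-Step Gap

Let $\gamma_l=H_{l+1}-H_l-\bar h$. We claim that $\gamma_{l+1}\le\gamma_l$.

Put $k_l(\eta_{1:l+1})=\bar f_{l+1}(\eta_{1:l+1})/\bar f_l(\eta_{1:l})$. Both $k_{l+1}(\eta_{1:l+2})$ and $k_l(\eta_{2:l+2})$ are probability densities in the last block. Both are unchanged when $\mathcal O_{l+2}x$ is added to $\eta_{1:l+2}$. For the second kernel, this holds because the last $l+1$ blocks of $\mathcal O_{l+2}x$ equal $\mathcal O_{l+1}Fx$.

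Make the invertible linear change of variables

$$
\varepsilon_{1:l+2}=\mathcal O_{l+2}X+\mathrm{col}(U_{l+1}Y,\,Y').
$$

Integrating out $X$ shows that the density of $(Y,Y')$ is proportional to $\bar f_{l+2}(\mathrm{col}(U_{l+1}Y,Y'))$. Hence $k_{l+1}$ is the true conditional density of $Y'$ given $Y$. By invariance, the other kernel is a competing conditional density for the same pair. Gibbs' inequality and stationarity give

$$
-\mathbb E\log k_{l+1}(\varepsilon_{1:l+2})\le-\mathbb E\log k_l(\varepsilon_{2:l+2})=-\mathbb E\log k_l(\varepsilon_{1:l+1}),
$$

which proves the claim.

### D. Completion of the Proof

By (14) and monotonicity, $\Delta(q^\circ)=\sum_{l=L}^{L+T-1}\gamma_l\le T\gamma_L$.

Put $L'=L+1-n$, $a=\bar pn^2/2$ and $b=n\log J$. For any integer $1\le M\le L'$, equation (19) and Lemma 3 give

$$
\gamma_L\le\frac1M\sum_{l=L-M+1}^{L}\gamma_l\le\frac{a}{L'+1-M}+\frac bM.
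$$

If $b=0$, take $M=1$. Otherwise take $M=\lceil\theta L'\rceil$ with $\theta=\sqrt b/(\sqrt a+\sqrt b)$. Then $M\ge\theta L'$ and $L'+1-M\ge(1-\theta)L'$. In both cases $\gamma_L\le(\sqrt a+\sqrt b)^2/L'$, which is the second bound. ∎
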